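# Settled Tallies and Wavering Voters: Beatty Covers in a Threshold Model of Expressed and Private Opinions on Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold model of expressed and private opinions of Ye et al., individuals may change their declared position forever. We ask whether the vote settles even when the voters do not. Consider a committee of $n$ individuals who declare simultaneously, conform to the committee's average declaration, and each weight all other members equally. Whatever their susceptibilities, resiliences and thresholds, the number of yes votes changes at most $2n^2$ times, and the order $n^2$ is attained. Tallies also settle for unequal weights and overlapping committees, under an explicit condition that conformity be strong enough. When influence is proportional to shared membership, we give a form of this condition that is sharp, and under it we determine all long-run patterns of declarations. They are exactly the families of Beatty sequences that cover time a constant number of times within each committee. These patterns can be aperiodic, but not when all parameters and initial opinions are algebraic numbers. Finally, we apply the results to Asch's experiment with several test individuals.

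## 1. Introduction

A group that votes repeatedly is usually said to have made up its mind when the count stops changing. The count, however, records only what people say. Behind each declaration is a private opinion that keeps responding to what has been heard, and it may later overturn the declaration.

Ye et al. [1] proposed a model in which each individual has both a private and an expressed opinion. To describe Asch's experiments [2], they added a variant with binary expressed opinions. They solved it for one test individual facing confederates, and remarked that its convergence in general is unclear. Convergence of every individual is too much to expect, since two people can exchange positions forever. Such an exchange leaves the count unchanged, which suggests a different question: *does the vote settle even when the voters do not, and what can the voters do behind a settled vote?*

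### 1.1 Existing Work

*Threshold Models without Memory.* In Granovetter's model [3], the count is iterated by a nondecreasing map and so changes at most $n$ times. On symmetric networks, synchronous threshold dynamics have period one or two [4], and quadratic energy functions are the standard tool [5]. These results require the next declarations to depend only on the current ones. A private opinion stores the entire history.

*Continuous Opinions and Discrete Actions.* Models of this kind go back to Martins [6]. The closest result we know is due to Chowdhury et al. [7], for a related model on the complete graph with common threshold $1/2$. There, a strict initial majority prevails, while symmetric initial opinions produce alternation with a constant count. Munif et al. [8] allow heterogeneous thresholds, exhibit a two-agent cycle of period two, and characterise groups that keep an action permanently. Neither work proves that the count converges for heterogeneous individuals, or classifies the nonconvergent behaviour.

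*Contracted Rotations and Beatty Sequences.* The scalar map that arises below is the neuron model of Nagumo and Sato [9], also called a contracted rotation. Its dynamics are well understood [10–12], and we claim no novelty for the facts about it in Lemma 2. Partitions of the integers into Beatty sequences are the subject of Fraenkel's conjecture. It was known for at most seven sequences [14, 15], and a general proof appears in a recent preprint [16].

### 1.2 Contributions of This Paper

We study the synchronous model of [1] on a population organised into committees, which may overlap.

First, we prove that every committee's tally settles, provided each individual satisfies an explicit inequality. The inequality holds automatically in a single committee with equal weights. The bound on the number of changes depends only on the committee sizes, however long the individuals' memories are. The main new step pairs each individual's switches so that a switch to yes never occurs at a lower count than its partner switch to no.

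Second, we show that the order of this bound is correct for a single committee. For weights proportional to shared membership, we give a form of the inequality that is sharp.

Third, for such weights and under that inequality, we prove that the long-run patterns are exactly the exact covers by Beatty sequences. This gives a test for individual convergence, and eventual periodicity for algebraic data. Combined with [16], it also forces the frequencies $1,2,4,\dots$, suitably normalised, when three or more individuals share one vote at distinct rates.

Section 2 describes the model and Section 3 states the results. Section 4 applies them to Asch's experiments, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Threshold Model on Committees

*Notations:* Let $\mathcal I=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm and $\{z\}=z-\lfloor z\rfloor$ for the fractional part.

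Individual $i$ has a private opinion $y_i(t)\in[0,1]$ and a declaration $\hat y_i(t)\in\{0,1\}$, read as no or yes. As in [1, Section 4.4],

$$
y_i(t+1)=\lambda_iw_{ii}y_i(t)+\lambda_i\sum_{j\ne i}w_{ij}\hat y_j(t)+(1-\lambda_i)y_i(0), \tag{1}
$$

$$
\hat y_i(t+1)=1\iff \phi_iy_i(t+1)+(1-\phi_i)\sum_j m_{ij}\hat y_j(t)>\tau_i. \tag{2}
$$

Here $\lambda_i$ is the susceptibility, $\phi_i$ the resilience and $\tau_i$ the threshold. The matrices $W=(w_{ij})$ and $M=(m_{ij})$ are row-stochastic. The initial conditions $y(0)\in[0,1]^n$ and $\hat y(0)\in\{0,1\}^n$ are arbitrary.

*Committees:* Let $\mathcal C_1,\dots,\mathcal C_q$ be subsets covering $\mathcal I$, of sizes $n_k\ge2$. Individual $i$ sits on $r_i$ committees, whose sizes add up to $D_i$. Let $b_{ij}$ be the number of committees containing both $i$ and $j$, so that $b_{ii}=r_i$. For $x\in\{0,1\}^n$, define the *tallies* and the *pooled counts*

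$$
X_k(x)=\sum_{j\in\mathcal C_k}x_j,\qquad h_i(x)=\sum_{k:\,i\in\mathcal C_k}X_k(x)=\sum_jb_{ij}x_j .
$$

Along a trajectory we write $X(t)$ and $h_i(t)$.

We take $m_{ij}=b_{ij}/D_i$. Thus $i$ conforms to $h_i/D_i$, the share of yes votes in her committees. For a single committee, this is the global public opinion of [1].

The weights $W$ are *proportional* if $w_{ij}=(1-w_{ii})b_{ij}/(D_i-r_i)$ for all $j\ne i$. In a single committee, this means that each individual weights all the others equally. The self-weights remain arbitrary.

An individual *wavers* if her declaration changes infinitely often.

**Remark 1.** An individual with $y_i(0)=\hat y_i(0)=1$ and $\tau_i<\phi_i(1-\lambda_i)$ always says yes. One with $y_i(0)=\hat y_i(0)=0$ and $\tau_i>1-\phi_i(1-\lambda_i)$ always says no. We call such individuals *confederates*.

### 2.1 The Dynamics in Terms of Counts

Put

$$
a_i=\lambda_iw_{ii},\qquad \rho_i=\frac{\lambda_i(1-w_{ii})}{1-a_i},\qquad \alpha_i=\frac{\phi_i\rho_i}{D_i-r_i},\qquad \beta_i=\frac{1-\phi_i}{D_i},
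$$

and $\theta_i=\tau_i-\phi_i(1-\rho_i)y_i(0)$. Suppose the weights are proportional, and define $u_i$ by

$$
y_i(t)=\frac{\rho_i\,u_i(t)}{D_i-r_i}+(1-\rho_i)y_i(0).
$$

Then $u_i(0)=(D_i-r_i)y_i(0)$, and (1)–(2) become

$$
u_i(t+1)=a_iu_i(t)+(1-a_i)\big(h_i(t)-r_i\hat y_i(t)\big), \tag{3}
$$

$$
\hat y_i(t+1)=1\iff \alpha_iu_i(t+1)+\beta_ih_i(t)>\theta_i. \tag{4}
$$

So $\alpha_i$ is the lasting effect of one vote through persuasion, and $\beta_i$ is its immediate effect through pressure.

## 3. Analysis of the Tallies and the Voters

The following holds throughout.

**Assumption 1.** For all $i$, $\lambda_i,\phi_i,w_{ii},\tau_i\in(0,1)$ and $m_{ij}=b_{ij}/D_i$.

### 3.1 Convergence of the Tallies

For general $W$, define

$$
\omega_i=\max\Big\{\sum_{j\ne i}w_{ij}(x_j-x'_j):\ x,x'\in\{0,1\}^n,\ x_i=0,\ x_i'=1,\ h_i(x)<h_i(x')\Big\}.
$$

In a single committee, $\omega_i$ is the largest difference between the total weights that $i$ gives to two equally large sets of other members.

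**Theorem 1 (Tallies Settle).** *Suppose that*

$$
\frac{\phi_i\lambda_i}{1-\lambda_iw_{ii}}\,\omega_i\le\frac{1-\phi_i}{D_i}\qquad\text{for all } i. \tag{5}
$$

*Then every trajectory of (1)–(2) satisfies*

$$
\sum_{t=0}^\infty\|X(t+1)-X(t)\|^2\le2\sum_{k=1}^qn_k^2 .
$$

*In particular, every tally is eventually constant.*

No symmetry of $W$ is required. For proportional weights there is a simpler condition.

**Corollary 1.** *The conclusion of Theorem 1 holds if the weights are proportional and*

$$
(r_i-1)\alpha_i\le\beta_i\qquad\text{for all }i. \tag{6}
$$

*In particular, in a single committee with proportional weights, the tally changes at most $2n^2$ times for all parameters and initial conditions.*

Condition (6) places no restriction on a member of one committee. For a member of two, such as a household and a workplace, it asks that pressure be at least as strong as persuasion. For her, $\phi_i\le1/3$ always suffices.

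The next result shows that neither the order of the bound nor condition (6) can be improved.

**Theorem 2 (Sharpness).**

*(i) Let $n=4N-1$. There is a single committee with proportional weights whose tally changes at each of the first $2N^2-1$ steps. It makes $N$ sweeps of size $2N-1$, alternately upward and downward.*

*(ii) Let $r\ge2$ and $D\ge2r$ be integers, and let $\lambda,\phi,w\in(0,1)$. Suppose that an individual with $(r_i,D_i,\lambda_i,\phi_i,w_{ii})=(r,D,\lambda,\phi,w)$ violates (6). Then there is a committee system with proportional weights, consisting of such individuals and of confederates who sit on one committee each, in which some tally never settles.*

If private opinions are frozen, so that all $\lambda_i=0$, a single committee reduces to Granovetter's model and its tally is monotone. Part (i) shows that *evolving private opinions can make about half of the group change sides a linear number of times*. Corollary 1 shows that they cannot do so more than linearly often.

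**Remark 2.** Some restriction on $W$ is needed even in a single committee. Take $n=3$, $\tau_i=1/2$, and $\lambda_i,\phi_i$ close to one. Let individuals 2 and 3 place almost all their weight on 1, and let 1 place almost all her weight on 2 and 3. Then the declarations $(1,0,0)$ and $(0,1,1)$ alternate forever.

### 3.2 Persistent Wavering

A binary sequence is *mechanical*, with frequency $\nu\in[0,1]$, if for some real $\psi$

$$
x(t)=\lfloor(t+1)\nu+\psi\rfloor-\lfloor t\nu+\psi\rfloor .
$$

It is constant if $\nu\in\{0,1\}$. Otherwise its yes-times form a Beatty sequence, that is, a rounded arithmetic progression with step $1/\nu$. It is periodic if $\nu$ is rational, and is not eventually periodic if $\nu$ is irrational.

A *Beatty cover* is a sequence $x(t)\in\{0,1\}^n$, $t\ge0$, whose coordinates are all mechanical and whose tallies $X_k(x(t))$ are all constant. Thus the yes-times of the members of $\mathcal C_k$ cover each time exactly $X_k$ times.

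**Theorem 3 (Classification).** *Fix the committees and the parameters $\lambda_i,\phi_i,w_{ii}$. Suppose that the weights are proportional and that (6) holds.*

*(i) For all thresholds and initial conditions, $\hat y(T+\cdot)$ is a Beatty cover for some $T$. Let $h_i^*$ be the final pooled count, and set*

$$
c_i=\frac{(\alpha_i+\beta_i)h_i^*-\theta_i}{r_i\alpha_i}. \tag{7}
$$

*Individual $i$ eventually says no if $c_i\le0$, and eventually says yes if $c_i\ge1$. Otherwise she wavers, with a frequency determined by $a_i$ and $c_i$.*

*(ii) Conversely, for every Beatty cover $x$ there are $t_0\ge0$, thresholds and initial conditions such that $\hat y(t)=x(t_0+t)$ for all $t\ge0$. If all frequencies are rational, they can be chosen so that these declarations survive every sufficiently small perturbation of $W$, $M$, $\lambda$, $\phi$, $\tau$ and $y(0)$.*

The social mechanism is simple. Once the tally is fixed, a person who says yes hears one fewer yes from others than a person who says no. Her private opinion therefore drifts against her own declaration. *Pure conformists then behave like contrarians, and take turns as evenly as their frequencies allow.*

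**Corollary 2.** *Under the hypotheses of Theorem 3, individual $i$ can waver only if $h_i^*$ lies in the interval*

$$
\Big(\frac{\theta_i}{\alpha_i+\beta_i},\ \frac{\theta_i+r_i\alpha_i}{\alpha_i+\beta_i}\Big).
$$

*This interval contains at most one integer, called her pivotal count. In a single committee where no two individuals have the same pivotal count, all declarations and private opinions converge.*

The pivotal count depends only on the individual's own parameters and initial private opinion. The test can therefore be applied without running the dynamics.

### 3.3 Arithmetic Restrictions

**Corollary 3.** *Under the hypotheses of Theorem 3, if all $\lambda_i,\phi_i,w_{ii},\tau_i$ and $y_i(0)$ are algebraic numbers, then $\hat y(t)$ is eventually periodic.*

So aperiodic wavering exists, by Theorem 3(ii), but requires transcendental data.

The frequencies of the waverers in any committee add up to an integer. When that integer is one, they share a single yes vote.

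**Corollary 4.** *Under the hypotheses of Theorem 3, suppose that exactly $p\ge3$ members of some committee waver, with pairwise distinct frequencies that sum to one. Then these frequencies are*

$$
\frac1{2^p-1},\ \frac2{2^p-1},\ \dots,\ \frac{2^{p-1}}{2^p-1}.
$$

*This pattern occurs, for suitable thresholds and initial conditions, in every single committee with proportional weights and $n\ge p$.*

Corollary 4 uses the preprint [16]. No other result here depends on it.

## 4. Application to Asch's Experiments

Consider a single committee of eight with proportional weights. Some members are test individuals, and the rest are confederates who say no. Corollary 1 shows that the number of people opposing the confederates always settles, after at most 128 changes.

### 4.1 One or Two Test Individuals

A single test individual cannot waver, since the tally would change with her. This recovers the convergence found in [1].

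Two test individuals can behave quite differently. If $x$ is mechanical with frequency $\nu$, then $1-x$ is eventually mechanical with frequency $1-\nu$. By Theorem 3(ii), for every $\nu\in(0,1)$ the two can share the role of sole dissenter in proportions $\nu$ and $1-\nu$. Every period occurs, as does aperiodic behaviour, although the network is complete and undirected.

### 4.2 Three Test Individuals

Take $\lambda_i=3/4$, $w_{ii}=2/3$ and $\phi_i=1/2$. Then $a_i=1/2$, $\alpha_i=1/28$ and $\beta_i=1/16$. For the test individuals, choose

$$
\hat y(0)=(1,0,0),\qquad y(0)=\frac{(42,93,119)}{889},\qquad c=\frac{(171,35,3)}{254},
$$

$$
\tau_i=\frac{1-c_i}{28}+\frac{y_i(0)}4+\frac1{16}.
$$

While the tally equals one, $\xi_i=1-u_i$ obeys $\xi_i(t+1)=(\xi_i(t)+\hat y_i(t))/2$, and $i$ says yes exactly when $\xi_i<c_i$. The table lists $127\,\xi_i(t)$, with yes votes in bold.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
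|---|---|---|---|---|---|---|---|---|
| $i=1$ | **85** | 106 | **53** | 90 | **45** | 86 | **43** | **85** |
| $i=2$ | 34 | **17** | 72 | 36 | 18 | **9** | 68 | 34 |
| $i=3$ | 8 | 4 | 2 | **1** | 64 | 32 | 16 | 8 |

The vote is seven to one in every round. The dissenter is $1,2,1,3,1,2,1$ in turn, with frequencies $4/7$, $2/7$ and $1/7$. This pattern survives small perturbations, although its range of thresholds is narrow.

## 5. Conclusions

In the threshold model of [1] on committees, tallies settle whenever (5) holds. This includes every single committee with proportional weights, where the worst-case number of changes has order $n^2$. For proportional weights satisfying (6), the behaviour behind the settled tallies is exactly that of Beatty covers. A stable count therefore does not show that the individuals have stopped changing their minds.

Our bound concerns the number of changes, and not the time of the last one. The individual patterns for nonproportional weights satisfying (5), and the behaviour of the tallies when (5) fails, remain to be classified.

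## Appendix A. Preliminaries

### A.1 Balanced Sequences and Contracted Rotations

A sequence over a finite alphabet is *balanced* if, for each letter, its numbers of occurrences in any two blocks of equal length differ by at most one. Mechanical sequences are balanced. We use three known results.

**(F1)** (Morse and Hedlund; see [13, Section 2.1].) A balanced one-sided binary sequence is mechanical from some time on. The statement in [13] also allows ceilings in place of floors. Each such sequence eventually agrees with a floor version, possibly with another $\psi$.

**(F2)** [12] Let $a,\delta\in(0,1)$ be algebraic. Then the rotation number of $\eta\mapsto\{a\eta+\delta\}$ is rational. The rotation number is $\lim_l F^l(\eta)/l$, where $F(\eta)=\lfloor\eta\rfloor+a\{\eta\}+\delta$.

**(F3)** [16, Corollary 1.3] Let $p\ge3$. A balanced one-sided sequence on $p$ letters with given distinct positive frequencies exists if and only if these frequencies are $2^j/(2^p-1)$, $0\le j<p$.

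### A.2 Supporting Lemmas

Write $\Delta_i(t)=\hat y_i(t+1)-\hat y_i(t)$. The first lemma is the key to Theorem 1.

**Lemma 1.** *Suppose that individual $i$ satisfies (5). For $T\ge1$, let $\epsilon_i=|\hat y_i(T)-\hat y_i(0)|$. Then*

$$
\sum_{t=0}^{T-1}\Delta_i(t)\big(2h_i(t)-D_i\big)\ge-(2-\epsilon_i)D_i .
$$

The second lemma concerns the scalar system

$$
\xi(t+1)=a\xi(t)+(1-a)x(t),\qquad x(t)=\begin{cases}1,&\xi(t)<c,\\0,&\xi(t)\ge c,\end{cases} \tag{8}
$$

with $a\in(0,1)$. Its content is classical [9–12], and we prove it in the form needed here. The series in the proof of (ii) is a version of Coutinho's conjugacy; see [11, Section 6].

**Lemma 2.**

*(i) In (8), $x$ is eventually $0$ if $c\le0$, and eventually $1$ if $c\ge1$. If $0<c<1$, then $x$ is eventually mechanical, with a frequency $\nu\in(0,1)$ depending only on $a$ and $c$. This frequency is rational if $a$ and $c$ are algebraic.*

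*(ii) Let $x$ be mechanical with frequency in $(0,1)$. There are $c\in(0,1)$ and $\xi(t)\in[0,1]$ such that (8) holds for all large $t$. If the frequency is rational, one can also arrange that $\inf_t|\xi(t)-c|>0$.*

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Drop the index $i$ from $y,\hat y,h,a,\phi,\beta,\tau$ and $D$. For $x\in\{0,1\}^n$, put

$$
G(x)=\frac{\lambda_i\sum_{j\ne i}w_{ij}x_j+(1-\lambda_i)y(0)}{1-a},
$$

and let $G(t)$ be its value at the vector of declarations at time $t$. Then

$$
y(t+1)=ay(t)+(1-a)G(t),\qquad \hat y(t+1)=1\iff\phi y(t+1)+\beta h(t)>\tau. \tag{9}
$$

*Step 1: a critical count.* Let $\kappa$ be the least nonnegative integer for which some $x^\circ$ satisfies

$$
x_i^\circ=0,\qquad h(x^\circ)\le\kappa,\qquad \phi G(x^\circ)+\beta\kappa>\tau .
$$

It exists because $\beta>0$. For integers $\ell\ge0$, the following hold.

(a) If $\ell<\kappa$, $x_i=0$ and $h(x)\le\ell$, then $\phi G(x)+\beta\ell\le\tau$.

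(b) If $\ell>\kappa$, $x_i=1$ and $h(x)\ge\ell$, then $\phi G(x)+\beta\ell>\tau$.

Statement (a) is the minimality of $\kappa$. For (b), we have $h(x^\circ)<h(x)$, so (5) gives $\phi G(x)\ge\phi G(x^\circ)-\beta$. Since $\ell\ge\kappa+1$, it follows that $\phi G(x)+\beta\ell\ge\phi G(x^\circ)+\beta\kappa>\tau$.

*Step 2: irregular switches.* A *switch* is a time $t$ with $\Delta_i(t)\ne0$, and its *level* is $h(t)$. Call an upward switch *regular* if its level is at least $\kappa$. Call a downward switch regular if its level is at most $\kappa$.

Let $t$ be an irregular upward switch, of level $\ell<\kappa$, and suppose that there is a preceding switch $s$. Then $\hat y(e)=0$ for $s<e\le t$. We prove by backward induction that, for $s\le e\le t$,

$$
\phi y(e+1)+\beta\ell>\tau\quad\text{and}\quad h(e)\le\ell. \tag{10}
$$

For $e=t$ this is (9). Suppose that (10) holds for some $e>s$. By (a), $\phi G(e)+\beta\ell\le\tau$. Since $y(e+1)$ is a convex combination of $y(e)$ and $G(e)$, we must have $\phi y(e)+\beta\ell>\tau$. On the other hand, $\hat y(e)=0$ means that $\phi y(e)+\beta h(e-1)\le\tau$. Hence $h(e-1)<\ell$, which completes the induction. In particular,

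$$
h(s)<h(t)<\kappa .
$$

Now let $t$ be an irregular downward switch, of level $\ell>\kappa$, with preceding switch $s$. The induction statement becomes $\phi y(e+1)+\beta\ell\le\tau$ and $h(e)\ge\ell$. If it holds for $e>s$, then $\hat y(e)=1$, so (b) gives $\phi G(e)+\beta\ell>\tau$. Therefore $\phi y(e)+\beta\ell\le\tau$. As $\phi y(e)+\beta h(e-1)>\tau$, we obtain $h(e-1)>\ell$. Thus

$$
h(s)>h(t)>\kappa .
$$

In both cases the preceding switch is regular. Of the two switches, the upward one has the higher level.

*Step 3: pairing.* Consider the switches before time $T$. Pair every irregular switch with its predecessor, if it has one. These pairs are disjoint, because the predecessors are regular.

Deleting these adjacent pairs leaves a list that still alternates in direction. All its entries are regular, except possibly the very first switch. Set that switch aside if it is irregular, and pair the others consecutively.

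In every pair, the upward level is at least the downward level. So every pair contributes a nonnegative amount to $\sum_t\Delta_i(t)(2h(t)-D)$.

At most two switches remain unpaired. Their number has the parity of the total number of switches, which is the parity of $\epsilon_i$. Hence at most $2-\epsilon_i$ remain. Each contributes at least $-D$, since $0\le h\le D$. ∎

### B.2 Proof of Lemma 2

(i) Let $c\le0$. While $\xi<c$, it moves geometrically towards $1$, so at some time $\xi\ge c$. Then $a\xi\ge ac\ge c$, and $x$ stays $0$.

Let $c\ge1$. While $\xi\ge c$, it moves towards $0$, so at some time $\xi<c$. Then $a\xi+1-a<c$, and $x$ stays $1$.

Now let $0<c<1$. If $x$ were eventually constant, $\xi$ would tend to that constant, contradicting (8). So $x$ takes both values infinitely often. Just after a change from $1$ to $0$, we have $c\le\xi<ac+1-a$. At that time,

$$
\eta=\frac{\xi-ac}{1-a}\in[0,1).
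$$

In this coordinate, $x=1$ if and only if $\eta<c$, and $\eta(t+1)=a(\eta(t)-c)+x(t)$. With $\delta=1-ac$, it follows that from then on

$$
\eta(t+1)=\{a\eta(t)+\delta\},\qquad 1-x(t)=\lfloor a\eta(t)+\delta\rfloor .
$$

The map $F$ in (F2) is nondecreasing and satisfies $F(\eta+1)=F(\eta)+1$. Also,

$$
\lfloor F^l(\eta(t))\rfloor=\sum_{s=t}^{t+l-1}(1-x(s)).
$$

For $\eta,\eta'\in[0,1)$ we have $F^l(\eta')\le F^l(\eta+1)=F^l(\eta)+1$. So this tail of $x$ is balanced, and $x$ is eventually mechanical by (F1).

The same inequality shows that the frequency $\nu$ does not depend on the initial point, and $1-\nu$ is the rotation number of $F$. Since both values recur, $0<\nu<1$. The last assertion follows from (F2).

(ii) Extend $x$ to all integers by its defining formula. Put $z_t=\{t\nu+\psi\}$, so that $x(t)=1$ if and only if $z_t\ge1-\nu$. Define

$$
\xi(t)=(1-a)\sum_{j\ge1}a^{j-1}x(t-j)\in[0,1].
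$$

This satisfies the recursion in (8). Since $\sum_{j=1}^lx(t-j)=\lceil l\nu-z_t\rceil$, summation by parts gives $\xi(t)=g(z_t)$, where

$$
g(z)=(1-a)^2\sum_{l\ge1}a^{l-1}\lceil l\nu-z\rceil .
$$

Every term is nonincreasing in $z$.

If $\nu$ is irrational, the numbers $\{l\nu\}$ are dense, so $g$ is strictly decreasing on $[0,1)$. Take $c=g(1-\nu)$. The threshold rule in (8) then holds unless $z_t=1-\nu$, which happens for at most one $t$.

If $\nu=P/Q$, the ceiling with $l=Q-1$ equals $P$ for $z<1-\nu$, and $P-1$ for $z\ge1-\nu$. So the values of $\xi$ at yes-times lie below those at no-times by at least $(1-a)^2a^{Q-2}$. Take $c$ in the middle of this gap.

In both cases $c$ lies strictly between two values of $\xi$, so $0<c<1$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $V(t)=\sum_k(X_k(t)-n_k/2)^2$, an energy of the type used in [5]. It need not be monotone here. Expanding the squares gives

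$$
V(t+1)-V(t)=\|X(t+1)-X(t)\|^2+\sum_i\Delta_i(t)\big(2h_i(t)-D_i\big).
$$

Moreover,

$$
V(T)-V(0)\le\sum_kn_k|X_k(T)-X_k(0)|\le\sum_i\epsilon_iD_i .
$$

Summing the identity over $t<T$ and applying Lemma 1 yields

$$
\sum_{t<T}\|X(t+1)-X(t)\|^2\le\sum_i\epsilon_iD_i+\sum_i(2-\epsilon_i)D_i=2\sum_iD_i=2\sum_kn_k^2 .
$$

The tallies are integers, so only finitely many terms are nonzero. ∎

*Proof of Corollary 1.* For proportional weights,

$$
\sum_{j\ne i}w_{ij}x_j=\frac{1-w_{ii}}{D_i-r_i}\big(h_i(x)-r_ix_i\big).
$$

In the definition of $\omega_i$ we have $h_i(x)\le h_i(x')-1$. Hence $\omega_i\le(r_i-1)(1-w_{ii})/(D_i-r_i)$. The left side of (5) is therefore at most $(r_i-1)\alpha_i$. ∎

### B.4 Proof of Theorem 2

(i) Take one yes-confederate, one no-confederate, $2N-1$ *followers*, and $N-1$ pairs of *timers*. Let $T=2N^2-1$. We first prescribe the declarations up to time $T$, and then choose parameters that produce them.

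For $0\le e<N$, let phase $e$ consist of the times $2Ne\le t<2N(e+1)$. For $1\le e<N$, the $e$th pair of timers switches exactly once, with its new declaration first made at time $2Ne$. It switches downward if $e$ is odd and upward if $e$ is even. The number $Y(t)$ of yes votes among confederates and timers is then $Y_0=1+2\lfloor N/2\rfloor$ in even phases, and $Y_0-2$ in odd phases.

All followers start at no. Follower $j$, for $1\le j\le2N-1$, says yes at time $t+1$ exactly when $X(t)\ge Y_0-1+j$. The number $Z$ of followers saying yes therefore obeys

$$
Z(t+1)=\min\big\{2N-1,\ \max\{0,\ Z(t)+Y(t)-Y_0+1\}\big\}.
$$

So $Z$ rises from $0$ to $2N-1$ in each even phase, and falls back in each odd phase. Between phases, $Z$ is unchanged and $Y$ changes by two. Thus $X=Y+Z$ behaves as claimed.

For follower $j$, take $\phi_j<1/(2n)$ and $\tau_j=(Y_0+j-3/2)/n$. The left side of the inequality in (2) is within $\phi_j$ of $X(t)/n$, so she follows the prescribed rule.

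For an upward timer, take $y_i(0)=0$, and take $\lambda_i,w_{ii}$ so close to one that $(1-a_i)nT<1$. By (3), $u_i(t)<1$ for $t\le T$. Her input in (3) is at least $1$, because of the yes-confederate. Hence $u_i$ and $y_i$ increase strictly on $[0,T]$.

Along the prescribed declarations, $y_i$ depends on neither $\phi_i$ nor $\tau_i$. Choose $\tau_i$ strictly between $y_i(2Ne-1)$ and $y_i(2Ne)$. Then choose $1-\phi_i$ smaller than the distance from $\tau_i$ to either number. The left side of the inequality in (2) is within $1-\phi_i$ of $y_i(t+1)$, so she switches exactly as prescribed.

A downward timer is treated in the same way, with $y_i(0)=1$ and the no-confederate. By induction on $t$, the prescribed declarations are the actual ones.

(ii) Form two camps of $r-1$ individuals each, and make every pair from opposite camps a committee. Give each camp member one further committee, shared with $D-2r+1$ no-confederates of her own. She then has $r_i=r$ and $D_i=D$.

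Let $a,\rho,\alpha,\beta$ be the common constants, and put $s=(r-1)/2$. The violation of (6) reads $\alpha s>\beta/2$. Give every camp member

$$
\theta_i=\alpha s+\beta(r-1/2).
$$

Since $s<D-r$, we have $0<\theta_i<\phi\rho+1-\phi$. So $\tau_i\in(0,1)$ for every $y_i(0)\in[0,1]$.

Suppose that one camp says no and has $u_i=s+e$, while the other says yes and has $u_i=s-e$. Their pooled counts are $r-1$ and $r$, and their inputs in (3) are $2s$ and $0$. After one step the values of $u_i$ are $s\pm e'$, where $e'=ae+(1-a)s$.

By (4), both camps keep their declarations if $\alpha e'<\beta/2$, and both switch if $\alpha e'>\beta/2$. In either case the configuration keeps its form, with $e$ replaced by $e'$ or $-e'$ respectively.

For each finite history of switches, $e'$ is a nonconstant affine function of the initial $e$. So only countably many initial values ever give $\alpha e'=\beta/2$. Choose another one in $(-s,s)$. It corresponds to initial private opinions $(s\pm e)/(D-r)\in[0,1]$.

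Without further switches, $e$ would tend to $s>\beta/(2\alpha)$, which is impossible. The camps therefore switch infinitely often. So does the tally of each committee containing confederates. ∎

### B.5 Proof of Theorem 3

(i) By Corollary 1, each $h_i(t)$ eventually equals a constant $h_i^*$. Put

$$
\xi_i=\frac{h_i^*-u_i}{r_i}.
$$

From the next step on, (3)–(4) become (8), with $a=a_i$, $c=c_i$ and $x=\hat y_i$. Lemma 2(i) describes each individual as stated. All coordinates are eventually mechanical and all tallies are eventually constant, so a tail of $\hat y$ is a Beatty cover.

(ii) Let $h_i^*$ be the constant pooled counts of the cover $x$. Make every individual with constant $x_i$ a confederate. For each other individual, take $c_i$ and $\xi_i$ from Lemma 2(ii), with $a=a_i$. Choose $t_0$ so large that (8) holds for all of them from $t_0$ on.

For such an individual, $h_i^*-r_ix_i(t)\in[0,D_i-r_i]$, and $x_i$ takes both values. Hence $r_i\le h_i^*\le D_i-r_i$. Set $\hat y_i(0)=x_i(t_0)$ and

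$$
y_i(0)=\frac{h_i^*-r_i\xi_i(t_0)}{D_i-r_i}\in[0,1],
$$

$$
\tau_i=\phi_i\Big[\rho_i\frac{h_i^*-r_ic_i}{D_i-r_i}+(1-\rho_i)y_i(0)\Big]+(1-\phi_i)\frac{h_i^*}{D_i}\in(0,1).
$$

These choices make (7) hold. Induction in (3)–(4) now gives $u_i(t)=h_i^*-r_i\xi_i(t_0+t)$ and $\hat y(t)=x(t_0+t)$ for all $t\ge0$.

Suppose that all frequencies are rational. By Lemma 2(ii) and Remark 1, the two sides of the inequality in (2) stay a fixed positive distance apart. Drive (1) with the same declarations, but with perturbed data. Since $a_i<1$, the private opinions change by an amount that tends to zero with the perturbation, uniformly in $t$. For small perturbations, every comparison in (2) therefore has the same outcome. By induction, the declarations are unchanged. ∎

### B.6 Proof of Corollaries 2–4

*Proof of Corollary 2.* The stated interval is the condition $0<c_i<1$. It is open, and by (6) its length $r_i\alpha_i/(\alpha_i+\beta_i)$ is at most one.

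In a single committee, every waverer has pivotal count equal to the final tally. If no two pivotal counts agree, at most one individual wavers. Exactly one is impossible, because the tally is constant. The declarations are thus eventually constant, and (1) converges because $a_i<1$. ∎

*Proof of Corollary 3.* The numbers $a_i$ and $c_i$ are algebraic. By Lemma 2(i), every frequency is rational. Each coordinate of $\hat y$ is therefore eventually periodic, and so is $\hat y$. ∎

*Proof of Corollary 4.* Eventually, the number of waverers in the committee who say yes is constant. Averaging over time shows that it equals the sum of their frequencies, which is one.

Record the identity of this individual at each time. By Theorem 3(i), a tail of the resulting sequence is balanced on $p$ letters. Its frequencies are then given by (F3).

Conversely, (F3) supplies a balanced sequence with these frequencies. By (F1), the indicators of its letters, together with $n-p$ zero sequences, eventually form a Beatty cover. Theorem 3(ii) realises it. ∎
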